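# Polynomial-Time Collaborative Learning of $k$ Linear Predictors under Arbitrary Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study collaborative learning on $n$ data distributions over $\mathbb R^d$, each of which is fit well by one of $k$ unknown linear predictors. Deng and Qiao showed that $\tilde O(kd+n)$ samples suffice for classification in this model. Their learner solves an NP-hard problem, and their efficient learners do not cover linear predictors when the marginals differ. Learning the distributions separately takes about $nd$ samples.

For every fixed $k$, we give a polynomial-time learner that uses $\tilde O(dn^{1-1/k}+n)$ samples. It applies to any convex Lipschitz loss, with arbitrary labels and arbitrary, unrelated marginals. Each predictor needs to be bounded only on the distributions that use it. We obtain the same bound for halfspaces under distribution-specific log-concave marginals and for mixed linear regression with arbitrary covariates.

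We also give evidence that the exponent $1-1/k$ cannot be improved, even by improper learners. For every $k\ge2$, an improvement would give a polynomial gain in the outlier rate that distribution-free halfspace learners can tolerate. For $k=2$, it would also solve a planted problem that is hard for low-degree polynomials.

## 1 Introduction

Data is often spread over many users, none of whom has enough of it to train a model alone. These users may differ both in the inputs they see and in the way they label them. A common remedy is to train a few models and let each user pick one.

Collaborative PAC Learning [BHPQ17] measures the benefit of such cooperation. A learner samples adaptively from $n$ distributions and must return an accurate predictor for each. Its *overhead* is the ratio of its total sample size to that of a single task. Deng and Qiao [DQ24] considered the case in which $k$ hypotheses together fit all $n$ distributions, an assumption introduced in [CM12]. For a class of VC dimension $d$, they proved that $O(kd\log(n/k)+n\log n)$ samples suffice.

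Their learner has to find the assignment of distributions to hypotheses, and they showed that this is NP-hard. They gave efficient learners for identical marginals and for 2-refutable classes. Neither case includes linear predictors with different marginals. For this basic class, the statistical overhead is about $k$, while the overhead of the obvious efficient learner is $n$. Efficient learners for concrete classes, and hardness results for improper learners, are two of the directions left open in [DQ24].

We address both directions for linear predictors. Section 1.2 has the formal statements.

- We give a polynomial-time learner with overhead $\tilde O(n^{1-1/k})$ for convex Lipschitz losses. It needs no relation among the marginals, no separation among the $k$ predictors, and no initialization. Once $n\ge d^k$, it uses polylogarithmically many samples per distribution on average.
- We derive learners with the same overhead for halfspaces and for mixed linear regression.
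- We give two reductions indicating that no efficient learner, proper or improper, has a smaller exponent.

### 1.1 Problem Setup

A data distribution $\mathcal D$ is a distribution over pairs $(x,y)$ with $x\in\mathbb R^d$. Unless stated otherwise, $\|x\|\le1$. A loss is a function $\ell(u,y)\in[0,2]$ that is convex and 1-Lipschitz in $u\in[-1,1]$. The hinge, absolute, logistic and squared losses qualify after scaling, when labels are bounded. We write
$$L_{\mathcal D}(f)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(f(x),y).$$

The learner has sample access to $\mathcal D_1,\dots,\mathcal D_n$ and returns $\hat f_1,\dots,\hat f_n$. For labels in $\{\pm1\}$, it is $(\epsilon,\delta)$-PAC if, with probability at least $1-\delta$, every $\hat f_i$ has classification error at most $\epsilon$ on $\mathcal D_i$.

Running times count real arithmetic operations, with Gaussian sampling, eigendecomposition and one-dimensional convex minimization as primitives. They also bound the time needed to evaluate the returned predictors. The notation $\tilde O$ hides polylogarithmic factors in $n$, $d$, $1/\epsilon$, $1/\delta$ and $\log\kappa$, where $\kappa$ is defined next.

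### 1.2 Our Results

**An efficient learner for linear predictors.** We use the following version of the realizability assumption of [CM12, DQ24].

**Definition 1 ($(k,\tau,\kappa)$-Realizability).** Let $\tau\in[0,2]$ and $\kappa\ge2$. Distributions $\mathcal D_1,\dots,\mathcal D_n$ are $(k,\tau,\kappa)$-realizable if there are unit vectors $w_1,\dots,w_k$, indices $c_i\in[k]$ and scalars $s_i\in[-\kappa,\kappa]$ such that, for every $i$, the predictor $f_i^*(x)=s_i\langle w_{c_i},x\rangle$ satisfies
$$|f_i^*(x)|\le1\ \text{ almost surely on }\mathcal D_i,\qquad L_{\mathcal D_i}(f_i^*)\le\tau.$$

The predictor $f_i^*$ may be as large as $\kappa$ on the other distributions, and $\kappa$ should be thought of as huge.

**Theorem 1.** *There is an algorithm that, given $k,\tau,\kappa$, parameters $\epsilon,\delta\in(0,1/2]$, and sample access to $(k,\tau,\kappa)$-realizable distributions, returns with probability at least $1-\delta$ predictors satisfying*
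$$L_{\mathcal D_i}(\hat f_i)\le\tau+\epsilon\qquad\text{for all }i\in[n].$$
*Its sample complexity is*
$$\mathrm{poly}(k/\epsilon)\cdot\tilde O\Big(d\,n^{1-1/k}(\log\kappa)^{1/k}+n\Big),\tag{1}$$
*and it runs in time $\mathrm{poly}(n,k,d^k,1/\epsilon,\log\kappa,\log(1/\delta))$.*

The algorithm validates its outputs on fresh samples, so $\tau$ need not be known. Trying $\tau=0,\epsilon,2\epsilon,\dots$ and keeping the first run that finishes gives loss within $2\epsilon$ of the smallest feasible $\tau$.

The algorithm never clusters the distributions. It maintains an ellipsoid around the tensor $w_1\otimes\cdots\otimes w_k$ and visits the distributions in order. From $m$ examples of the current distribution, it obtains either a good predictor or a quadratic inequality on the tensor. We call this inequality a *cut*. A cut is valid whichever of the $k$ predictors the distribution uses.

Our main lemma shows that, for any ellipsoid and any $m$ inputs, a cut reduces the log-volume by nearly $m^k$. The total reduction cannot exceed about $d^k\log\kappa$. Balancing $nm^k$ against $d^k\log\kappa$ gives (1).

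**Halfspaces.** Theorem 1 gives two guarantees for the classification error.

**Theorem 2.** *In each of the following cases there is an $(\epsilon,\delta)$-PAC algorithm with the sample complexity and running time of Theorem 1.*

*(a) There are vectors $w_1,\dots,w_k$ of norm at most $\kappa$ such that $y\langle w_{c_i},x\rangle\in[\gamma,1]$ almost surely on each $\mathcal D_i$. Here the bounds have an extra factor $\mathrm{poly}(1/\gamma)$.*

*(b) Each $\mathcal D_i$ has its own log-concave marginal with $\mathbb E\|x\|^2\le1$. There are unit vectors $w_1,\dots,w_k$ such that, on each $\mathcal D_i$, we have $\mathbb E\langle w_{c_i},x\rangle^2\ge\kappa^{-2}$, and $\operatorname{sign}\langle w_{c_i},x\rangle$ has error at most $\epsilon^2/\big(C\log\frac{knd\log\kappa}{\epsilon\delta}\big)$. Here $C$ is a universal constant.*

In (a), the Euclidean margin may be as small as $\gamma/\kappa$. In (b), the means and covariances may be unrelated, and the covariances may be singular.

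**Mixed linear regression.** For regression with bounded noise, we can learn down to the noise level.

**Theorem 3.** *Suppose that $\|w_c\|\le1$ for all $c\in[k]$, and that $|y-\langle w_{c_i},x\rangle|\le\sigma$ almost surely on each $\mathcal D_i$, for a known $\sigma\in(0,1/2]$. There is an algorithm that, with probability at least $1-\delta$, returns predictors satisfying*
$$\Pr_{\mathcal D_i}\big[|\hat f_i(x)-y|>(1+\epsilon)\sigma\big]\le\epsilon\qquad\text{for all }i\in[n].$$
*It uses $\mathrm{poly}(k,1/\epsilon,\log(1/\sigma))\cdot\tilde O(dn^{1-1/k}+n)$ samples and runs in polynomial time for fixed $k$.*

**Evidence that the exponent is optimal.** Call an instance *separated* if it satisfies Theorem 2(a) with $\gamma=1/3$. An *efficient learner* is a $(0.1,0.1)$-PAC algorithm for separated instances that runs in polynomial time whenever $\kappa\le\mathrm{poly}(d)$. Its output may be any efficiently computable classifiers.

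**Theorem 4.** *Fix $k\ge2$ and $0<\alpha<1-1/k$. Suppose that an efficient learner uses $O(dn^{1-1/k-\alpha})$ samples when $n=d$. Then some polynomial-time algorithm has the following guarantee for all large $p$. Given samples from any distribution over the unit ball of $\mathbb R^p$ and $\{\pm1\}$ such that*
$$\Pr\big[y\langle w,x\rangle\notin[1/3,1]\big]\le p^{-1+\alpha/2}$$
*for some $w$ of norm $\mathrm{poly}(p)$, it finds with probability at least $1/2$ a classifier with error at most $1/2-1/(4k)$.*

The subsampling method of Kearns and Li [KL93] tolerates an outlier rate of order $(\log p)/p$. We know of no polynomial-time algorithm that tolerates rate $p^{-1+\Omega(1)}$ in this problem.

For $k=2$, we also give evidence of a more standard kind.

**Problem 1 (Planted Flat Directions).** We observe $x_{ij}\in\mathbb R^{2p}$ for $i\in[n]$ and $j\in[m]$, where $n,m\le\mathrm{poly}(p)$ and $nm\to\infty$. The goal is to distinguish two cases.

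- *Null:* The $x_{ij}$ are independent standard Gaussians.
- *Planted:* Uniformly random unit vectors $u$ and $u'$ are drawn on the first and last $p$ coordinates, along with uniform signs $s_1,\dots,s_n$. Given these, the $x_{ij}$ are independent centered Gaussians with covariance $I+s_i(1-p^{-4})(u'u'^\top-uu^\top)$.

**Theorem 5.** *An efficient learner for $k=2$ and $d=2p$ that uses $o(nm)$ samples gives a polynomial-time test for Problem 1 with advantage $0.9-o(1)$. On the other hand, if $nm^2D^2=o(p^2)$, then every polynomial $g$ of degree at most $D$ satisfies*
$$|\mathbb E_{\rm planted}\,g-\mathbb E_{\rm null}\,g|\le o(1)\cdot\sqrt{\operatorname{Var}_{\rm null}g}.$$

If low-degree polynomials correctly predict the hardness of Problem 1, then the polynomial-time sample complexity of separated instances with $k=2$ is $\tilde\Theta(d\sqrt n+n)$. The statistical sample complexity is $\tilde O(d+n)$.

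### 1.3 Related Work

**Collaborative and clustered learning.** The model is due to [BHPQ17], and the version with $k$ labeling functions to [DQ24]. The efficient learner for identical marginals in [DQ24] follows lifelong learning algorithms [BBV15, PU16], which also visit the tasks in order. Clustered federated learning [MMRS20, GCYR20] optimizes a similar objective by alternating minimization. The analysis in [GCYR20] assumes separation and a good initialization.

Distribution-free statistical bounds for tasks with a shared linear representation appear in [ABB+24]. Trace-norm relaxations [PM13, EM25] are efficient, but their guarantees depend polynomially on norm or conditioning parameters. We know of no published polynomial-time guarantee with overhead $n^{1-\Omega(1)}$ under the assumptions of Theorem 1.

**Mixture learning from batches.** Mixed linear regression from batches has been studied for isotropic covariates [KSS+20, KSKO20] and for hypercontractive covariates with bounded condition number [DJKS23, JSK+23]. These algorithms use fewer samples than ours and run in time polynomial in $k$. Their assumptions prevent a predictor from being much larger on other batches than on its own. The instances behind Theorem 5 have exactly this feature.

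**Lifting and rescaling.** Multiplying $k$ linear forms to remove an unknown assignment is the idea behind generalized PCA [VMS05] and the Arora–Ge algorithm [AG11]. Those methods derive polynomial equations. Here the data only indicates a correlation, so we derive inequalities.

Our determinant potential follows the ellipsoid method and rescaling algorithms for linear programming [DV08]. Lemma 1 is in the spirit of Forster's transform [For02] and operator scaling [GGOW18]. The restriction to a small product subspace in Lemma 2 was suggested by the polynomial-method bound for line percolation [BBLN18].

**Low-degree hardness.** See [KWB19] for the low-degree method. Problem 1 is a batched relative of the negatively spiked Wishart model [BKW20], and our calculation follows the usual approach for that model.

## 2 Discussion on Open Problems

**Halfspaces without a boundedness assumption.** Theorem 2 does not cover halfspaces under all distributions. Our cuts compare the Euclidean norm of a vector of margins with its correlation with the labels. This comparison fails when a few margins are far larger than the rest. Is overhead $n^{1-\Omega(1)}$ still achievable in that case?

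**Stronger hardness results.** Theorems 4 and 5 are conditional. For $k\ge3$, the evidence beyond exponent $1/2$ is a reduction from an open algorithmic problem. It would be valuable to base the exponent $1-1/k$ on a standard cryptographic assumption.

**Simpler predictors.** Our predictors are improper, and each evaluation solves a convex program. We do not know whether the same overhead is achievable with linear outputs, or in time polynomial in both $d$ and $k$.

## 3 Cuts in the Tensor Space

In this section, we prove the main lemma. It uses no assumption on the data.

For a matrix $P$ on $\mathbb R^m\otimes\mathbb R^q$, let $P_{jl}$ denote its $q\times q$ blocks, and let $\operatorname{tr}_1P=\sum_jP_{jj}$. For positive definite matrices $\Gamma$ on $\mathbb R^m\otimes\mathbb R^q$ and $M$ on $\mathbb R^q$, define
$$\Gamma_M=(I\otimes M^{-1/2})\,\Gamma\,(I\otimes M^{-1/2}),\qquad P=\Gamma_M(I+\Gamma_M)^{-1}.\tag{2}$$
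Diagonalizing $\Gamma_M$ shows that
$$0\preceq P\preceq I,\qquad P\preceq\Gamma_M,\qquad (I-P)\Gamma_M(I-P)\preceq I/4.\tag{3}$$

We first choose $M$ so that the partial trace of $P$ is balanced.

**Lemma 1.** *Let $\beta,\lambda\in(0,1)$ and $\lambda I\preceq\Gamma\preceq\lambda^{-1}I$. In $O(q\ln(2/\lambda)/\beta)$ iterations, each taking polynomial time, we can find $M\succ0$ such that the matrix $P$ in (2) satisfies*
$$(\beta m/4)\,I\preceq\operatorname{tr}_1P\preceq4\beta m\,I.$$

*Proof.* Consider the potential
$$\Psi(M)=\ln\det(I+\Gamma_M)+\beta m\ln\det M.$$
We start at $M=I$, where $\Psi\le mq\ln(2/\lambda)$. For any $M$ with eigenvalues $\mu_1,\dots,\mu_q$,
$$\Psi(M)\ge m\sum_a\big[\ln(1+\lambda/\mu_a)+\beta\ln\mu_a\big]\ge\beta m\sum_a\ln(\mu_a+\lambda)\ge\beta mq\ln\lambda.$$

Suppose that $\operatorname{tr}_1P$ has a unit eigenvector $u$ with eigenvalue $t\notin[\beta m/4,4\beta m]$. Set $\alpha=-1/2$ if $t$ is too large and $\alpha=1$ if it is too small. Replace $M^{-1}$ by $M^{-1/2}(I+\alpha uu^\top)M^{-1/2}$.

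With $E=I\otimes uu^\top$, this multiplies $\det(I+\Gamma_M)$ by $\det(I+\alpha EPE)\le e^{\alpha t}$. Hence $\Psi$ changes by at most $\alpha t-\beta m\ln(1+\alpha)$. In both cases this is at most $-0.4\beta m$, which bounds the number of iterations. ∎

The next lemma constructs a seminorm from the unlabeled inputs. Its dual ball is small enough to learn over. Any direction that separates the true predictions from this ball gives a cut.

**Lemma 2.** *Let $\theta,\varrho\in(0,1)$, and suppose that $\beta$ and the integers $r,m$ satisfy*
$$\beta=\frac{\theta^2}{8\ln(2kd^k)},\qquad r\ge\frac{256k^3}{\theta^2\beta},\qquad \frac{2048kr}{\theta\beta}\le m\le d.\tag{4}$$
*Let $Q\succeq I$ be a matrix on $(\mathbb R^d)^{\otimes k}$, and let $X\in\mathbb R^{m\times d}$ have singular values in $[\varrho,1]$. There is a randomized procedure that reports failure with probability at most $\theta$, and otherwise defines a seminorm $N$ on $\mathbb R^m$ with the following properties.*

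*(a) We have $N(v)\le\|v\|$ for all $v$, and $\mathbb E\,N(\xi)\le\theta\sqrt m$ for uniform $\xi\in\{\pm1\}^m$. We can maximize linear functions over*
$$\mathcal H=\{h\in\mathbb R^m:\langle v,h\rangle\le2N(v)\text{ for all }v\}.$$

*(b) Given $v$ with $\|v\|\le1$, we can compute a symmetric matrix $\Delta(v)$ such that $Q+\Delta(v)\succ0$ and*
$$\ln\det(Q+\Delta(v))\ge\ln\det Q+\frac{\theta^2\beta\,r^k}{256k^2}.$$

*(c) If $W=u_1\otimes\cdots\otimes u_k$ and $|\langle v,Xu_c\rangle|\ge(N(v)+\theta)\|Xu_c\|$ for some $c\in[k]$, then $W^\top\Delta(v)W\le0$.*

*All computations take time $\mathrm{poly}(d^k,\ln\|Q\|,\ln(1/\varrho))$.*

*Proof.* Let $q=r^{k-1}$ and $\Gamma=X^{\otimes k}Q^{-1}(X^{\otimes k})^\top$. Draw $V_1,\dots,V_k\in\mathbb R^{m\times r}$ with independent $\mathcal N(0,1/m)$ entries. Let $V=V_1\otimes\cdots\otimes V_k$, and let $U_c$ be the same product with $V_c$ replaced by $I_m$. When discussing a fixed $c$, we write the $c$-th tensor factor first.

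Apply Lemma 1 to $U_c^\top\Gamma U_c$, which is almost surely a positive definite matrix on $\mathbb R^m\otimes\mathbb R^q$. Call the resulting matrices $M_c$ and $P_c$. They do not depend on $V_c$.

Let $\widehat M_c=I_r\otimes M_c$, with the identity in the $c$-th factor, and define
$$\Sigma=\sum_c\widehat M_c,\qquad G=\Sigma^{-1/2}V^\top.$$
The procedure reports failure unless both of the following hold:

1. All singular values of all $V_c$ lie in $[1/2,2]$.
2. The matrix $G\Gamma G^\top$ has at least $r^k/2$ eigenvalues that are at least $\beta/(8k)$.

The first condition is checked before running Lemma 1. It places the eigenvalues of $U_c^\top\Gamma U_c$ in $[4^{-k}\varrho^{2k}/\|Q\|,\,4^k]$, which gives the running time.

**Step 1: Failure is unlikely.** Since $r\le m/16$, the Gaussian singular value bound [DS01, Theorem II.13] shows that condition 1 fails with probability at most $2ke^{-m/32}\le\theta/2$.

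For condition 2, fix $c$ and condition on all $V_{c'}$ with $c'\ne c$. Let
$$Z=(V_c\otimes I)^\top P_c(V_c\otimes I).$$
Then $\mathbb EZ=I_r\otimes\operatorname{tr}_1P_c/m\succeq(\beta/4)I$. The $(a,b)$ block of $Z$ is $\sum_{j,l}(V_c)_{ja}(V_c)_{lb}(P_c)_{jl}$. The variances of its entries sum to $\|P_c\|_F^2/m^2$ when $a\ne b$, and to at most twice that when $a=b$. Since $\|P_c\|_F^2\le\operatorname{tr}P_c\le4\beta mq$,
$$\mathbb E\|Z-\mathbb EZ\|_F^2\le8\beta r^{k+1}/m.$$

Let $b_c$ count the eigenvalues of $Z-\mathbb EZ$ below $-\beta/8$. Then $\mathbb Eb_c\le512r^{k+1}/(\beta m)$. By Markov's inequality and (4), we have $\sum_cb_c\le r^k/2$ except with probability $\theta/2$.

The quadratic form of $Z$ is at least $\beta/8$ times the squared norm on a subspace of codimension $b_c$. The middle inequality in (3) gives
$$\widehat M_c^{-1/2}\,V^\top\Gamma V\,\widehat M_c^{-1/2}\succeq Z.$$
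Hence $z^\top V^\top\Gamma Vz\ge(\beta/8)\,z^\top\widehat M_cz$ on a subspace of codimension $b_c$. On the intersection of these $k$ subspaces, averaging over $c$ gives
$$z^\top V^\top\Gamma Vz\ge\frac{\beta}{8k}\,z^\top\Sigma z.$$
When $\sum_cb_c\le r^k/2$, the intersection has dimension at least $r^k/2$, and condition 2 follows.

**Step 2: The seminorm.** Define
$$N(v)=\max_c\|P_c(v\otimes I_q)\|_{\rm op}.$$
Clearly $N(v)\le\|v\|$. We can write $N(v)=\|\sum_jv_jK_j\|_{\rm op}$, where $K_j$ is block diagonal with blocks $P_c(e_j\otimes I_q)$. These matrices satisfy
$$\sum_jK_j^\top K_j=\bigoplus_c\operatorname{tr}_1(P_c^2)\preceq4\beta m\,I,\qquad \sum_jK_jK_j^\top=\bigoplus_cP_c^2\preceq I\preceq4\beta m\,I.$$
Their two dimensions sum to at most $2kd^k$. The bound for matrix Rademacher series [Tro15, Theorem 4.1.1] gives
$$\mathbb E\,N(\xi)\le\sqrt{8\beta m\ln(2kd^k)}=\theta\sqrt m.$$

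To maximize $\langle v,h\rangle$ over $\mathcal H$, take a top pair $z,z'$ of unit singular vectors of $\sum_jv_jK_j$ and set $h_j=2z^\top K_jz'$. This vector lies in $\mathcal H$ and attains $2N(v)$. This proves (a).

**Step 3: The cut is valid.** Define
$$\Pi_c=(v^\top\otimes I_q)(I-P_c)(I\otimes M_c^{-1/2})U_c^\top$$
and
$$\Delta(v)=\frac1k(X^{\otimes k})^\top\Big(\frac{\theta^2}4G^\top G-\sum_c\Pi_c^\top\Pi_c\Big)X^{\otimes k}.$$

Let $W$ and $c$ be as in (c), and put
$$A=X^{\otimes k}W,\qquad a=Xu_c,\qquad b=M_c^{-1/2}\bigotimes_{c'\ne c}V_{c'}^\top Xu_{c'}.$$
Then $\Pi_cA=\langle v,a\rangle b-(v^\top\otimes I)P_c(a\otimes b)$, so
$$\|\Pi_cA\|\ge\big(|\langle v,a\rangle|-N(v)\|a\|\big)\|b\|\ge\theta\|a\|\|b\|.$$
Since $\Sigma^{-1}\preceq\widehat M_c^{-1}$, we also have
$$\|GA\|\le\|V_c^\top a\|\|b\|\le2\|a\|\|b\|.$$
Thus $(\theta^2/4)\|GA\|^2\le\|\Pi_cA\|^2$, which proves (c).

**Step 4: The determinant grows.** Let $Y=X^{\otimes k}Q^{-1/2}$, so that $YY^\top=\Gamma$. Then
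$$Q^{-1/2}(Q+\Delta(v))Q^{-1/2}=I+H_+-H_-,$$
where
$$H_+=\frac{\theta^2}{4k}Y^\top G^\top GY,\qquad H_-=\frac1k\sum_cY^\top\Pi_c^\top\Pi_cY.$$

The last inequality in (3) gives $\Pi_c\Gamma\Pi_c^\top\preceq I/4$. Hence $H_-\preceq I/4$, and in particular $Q+\Delta(v)\succ0$. The rank of $H_-$ is at most $kq$. By condition 2, at least $r^k/2$ eigenvalues of $H_+$ are at least $\theta^2\beta/(32k^2)$.

Since $(I-H_-)^{-1}\succeq I$,
$$\ln\det(I+H_+-H_-)\ge\ln\det(I-H_-)+\ln\det(I+H_+)\ge-kr^{k-1}+\frac{\theta^2\beta\,r^k}{128k^2}.$$
The lower bound on $r$ in (4) now gives (b). ∎

## 4 Efficient Learning via Tensor Cuts

In this section, we prove Theorem 1.

### 4.1 The Learning Algorithm

We use the parameters
$$\theta=\frac\epsilon{24},\qquad \varrho=\frac\theta\kappa,\qquad T=\Big\lceil\frac{32(n+\ln(2/\delta))}\theta\Big\rceil,\qquad B=\ln\Big((n+2)\Big(\frac{4d}{\varrho^2}\Big)^k\Big).$$
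With $\beta$ as in (4), let
$$r=\Big\lceil\frac{256k^3\ln(4T/\delta)}{\theta^2\beta}+d\Big(\frac{256k^2B}{\theta^2\beta n}\Big)^{1/k}\Big\rceil,\qquad m=\Big\lceil\frac{2048kr}{\theta\beta}\Big\rceil.\tag{5}$$
We first describe the algorithm for $m\le d$.

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. Extend the loss to $\mathbb R$ by $\ell(u,y)=\ell(\operatorname{clip}u,y)+|u-\operatorname{clip}u|$. The extension is convex and 1-Lipschitz. Its Moreau envelope
$$\tilde\ell(u,y)=\min_z\Big\{\ell(z,y)+\frac{(u-z)^2}{2\theta}\Big\}$$
is convex, 1-Lipschitz and $(1/\theta)$-smooth, and satisfies $\ell-\theta\le\tilde\ell\le\ell$.

The algorithm proceeds in *trials*. A trial on $\mathcal D_i$ draws:

- a uniform position $J\in[m]$;
- uniform signs $\xi_j$ for $j\ne J$, with $\xi_J=-1$;
- examples $(x_j,y_j)\sim\mathcal D_i$ for $j\ne J$;
- the Gaussian matrices for Lemma 2.

For $h\in\mathbb R^m$, define
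$$L_\pm(h)=\frac1m\sum_{j:\xi_j=\pm1}\big(\tilde\ell(\sqrt m\,h_j,y_j)-\tau\big).$$
The function $L_+$ does not involve position $J$. It is convex, 1-Lipschitz and $(1/\theta)$-smooth in the Euclidean norm. The function $L_-$ is used only in the analysis.

The trial and the current matrix $Q$ define a deterministic predictor $f$ as follows.

**Algorithm 1: Evaluating $f(x)$**

1. Set $x_J=x$. Let $X_0$ have rows $x_j^\top/\sqrt m$. Form $X$ by raising each singular value of $X_0$ that is below $\varrho$ to $\varrho$.
2. Apply Lemma 2 to $Q$ and $X$. If it reports failure, return $0$.
3. Find $h\in\mathcal H$ such that $v=-\nabla L_+(h)$ satisfies $2N(v)-\langle v,h\rangle\le\theta$.
4. If $L_+(h)\le6\theta$, return $\operatorname{clip}(\sqrt m\,h_J)$. Otherwise, return $0$ and *report the cut* $\Delta(v)$.

The quantity in Line 3 is the Frank–Wolfe duality gap. Since $\mathcal H$ has diameter at most 4, the Frank–Wolfe method finds such an $h$ with $O(\theta^{-2})$ linear maximizations [Jag13, Theorem 2].

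**Algorithm 2: Collaborative Learning via Tensor Cuts**

1. Set $Q\leftarrow I$ on $(\mathbb R^d)^{\otimes k}$ and $i\leftarrow1$.
2. While $i\le n$:
   1. Draw a trial on $\mathcal D_i$, and let $f$ be its predictor.
   2. Evaluate $f$ on $\lceil2\theta^{-2}\ln(16T/\delta)\rceil$ fresh validation examples from $\mathcal D_i$.
   3. If some evaluation reports a cut, take the first such cut $\Delta$ and set $Q\leftarrow Q+\Delta+I$.
   4. Otherwise, if the average validation loss is at most $\tau+23\theta$, *accept*: set $\hat f_i\leftarrow f$ and $i\leftarrow i+1$.
3. Return $\hat f_1,\dots,\hat f_n$.

Each $\hat f_i$ keeps its own copy of $Q$. Lemma 2(b) ensures that $Q\succeq I$ throughout. The algorithm aborts if it needs more than $T$ trials or if $\|Q\|>e^B$.

**The case $m>d$.** Here we can afford to learn the distributions separately. We replace $m$ by $\lceil m/\theta^2\rceil$, take $X=X_0$, and let $N(v)$ be the norm of the projection of $v$ onto the column space of $X$. Property (a) of Lemma 2 holds because $\mathbb E\,N(\xi)\le\sqrt d\le\theta\sqrt m$. The algorithm aborts if a cut is reported.

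### 4.2 Technical Lemmas

For a fixed trial, let $g(x,y)=\ell(f(x),y)-\tau$ if Algorithm 1 reports no cut on $x$, and let $g(x,y)=0$ otherwise.

**Definition 2.** Let $\mathcal E^{\sf good}$ be the event that the following hold in every trial, where $\mathcal D_i$ is the current distribution:

- $\frac1m\sum_{j:\xi_j=1}\big(\ell(f_i^*(x_j),y_j)-\tau\big)\le\theta$.
- The validation averages of $\ell(f(x),y)$ and of $g(x,y)$ are within $\theta$ of their expectations under $\mathcal D_i$.

**Lemma 3.** *We have $\Pr[\mathcal E^{\sf good}]\ge1-\delta/2$. On this event, every accepted predictor has loss at most $\tau+\epsilon$.*

*Proof.* Condition on the history before a trial. Each summand in Definition 2 lies in an interval of length 2, and those in the first condition have nonpositive mean. By Hoeffding's inequality, each of the two conditions fails with probability at most $\delta/(4T)$. A union bound over the trials proves the first claim.

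An accepted predictor has validation loss at most $\tau+23\theta$. Its population loss is therefore at most $\tau+24\theta=\tau+\epsilon$. ∎

**Lemma 4.** *On $\mathcal E^{\sf good}$, almost surely, Algorithm 2 makes at most $n$ cuts and always has $\|Q\|\le e^B$. In the case $m>d$, no cut is reported.*

*Proof.* Consider a cut reported on a validation example from $\mathcal D_i$, and write $c=c_i$. The vector $a^*=s_iX_0w_c$ has entries $f_i^*(x_j)/\sqrt m$. Hence $\|a^*\|\le1$, and $L_+(a^*)\le\theta$ by the good event.

Let $u$ satisfy $\|u-w_c\|\le\varrho$, and put $a=s_iXu$. Since $\|X\|\le1$ and $\|X-X_0\|\le\varrho$, we have $\|a-a^*\|\le2\kappa\varrho=2\theta$. Thus $\|a\|\le2$ and $L_+(a)\le3\theta$. Convexity gives
$$\langle v,a-h\rangle\ge L_+(h)-L_+(a)>3\theta.$$
Together with Line 3 of Algorithm 1, this implies
$$\langle v,a\rangle>2N(v)+2\theta\ge(N(v)+\theta)\|a\|.\tag{6}$$

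In the case $m>d$, the vector $a$ lies in the column space of $X$, so $\langle v,a\rangle\le2N(v)$. This contradicts (6), so no cut is reported.

Now let $m\le d$, and define
$$\mathcal W=\{u_1\otimes\cdots\otimes u_k:\|u_c-w_c\|\le\varrho\text{ for all }c\}.$$
By (6) and Lemma 2(c), every cut satisfies $W^\top\Delta W\le0$ for all $W\in\mathcal W$. Since $\|W\|^2\le4^k$, after $t$ cuts we have
$$W^\top QW\le(t+1)4^k\qquad\text{for all }W\in\mathcal W.$$

Choose the factors independently as $u_c=w_c\pm\varrho e_j$, with a uniform sign and a uniform $j\in[d]$. Then $\mathbb E\,WW^\top\succeq(\varrho^2/d)^kI$. For $t\le n+1$, it follows that
$$\operatorname{tr}Q\le(t+1)(4d/\varrho^2)^k\le e^B,$$
and so $\ln\det Q\le d^kB$.

Initially $\ln\det Q=0$. By Lemma 2(b) and (5), each cut increases it by at least $d^kB/n$. An $(n+1)$-th cut is therefore impossible. ∎

Call a trial *productive* if it ends in a cut or an acceptance.

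**Lemma 5.** *Conditioned on any history, the next trial is productive with probability at least $\theta/4$.*

*Proof.* First consider an experiment in which all $m$ examples are drawn from $\mathcal D_i$ and all $m$ signs are uniform. Run Lines 1–3 of Algorithm 1. Let $\mathcal A$ be the event that Lemma 2 does not fail and $L_+(h)\le6\theta$.

Fix the examples and the Gaussian matrices, and suppose that Lemma 2 does not fail. The set $\mathcal H$ is then fixed, and the signs are still uniform. Define
$$S=\sup_{h\in\mathcal H}\big[(L_--L_+)(h)-(L_--L_+)(0)\big]+\big|(L_--L_+)(0)\big|.$$
We have $S\ge0$ because $0\in\mathcal H$. By the contraction inequality [SSBD14, Lemma 26.9], the supremum has expectation at most
$$\frac1{\sqrt m}\,\mathbb E\sup_{h\in\mathcal H}\langle\xi,h\rangle=\frac{2\,\mathbb EN(\xi)}{\sqrt m}\le2\theta.$$
The second term of $S$ has expectation at most $3/\sqrt m\le\theta$. On $\mathcal A$ we have $L_-(h)\le6\theta+S$. Therefore
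$$\mathbb E[\mathbf 1_{\mathcal A}L_-(h)]\le9\theta.$$

Now draw $J$ uniformly and condition on $\xi_J=-1$, which has probability $1/2$. The result is distributed as a trial together with an independent test example at position $J$. Moreover,
$$\mathbb E\big[\mathbf 1_{\mathcal A}\big(\tilde\ell(\sqrt m\,h_J,y_J)-\tau\big)\,\big|\,\xi_J=-1\big]=2\,\mathbb E[\mathbf 1_{\mathcal A}L_-(h)]\le18\theta.$$
Passing from $\tilde\ell$ to the loss of the clipped prediction adds at most $\theta$. Failure of Lemma 2 adds at most $2\theta$. Thus the random variable $e=\mathbb E_{\mathcal D_i}g$, which depends on the trial, has mean at most $21\theta$.

Since $e\ge-2$, Markov's inequality gives
$$\Pr[e\le22\theta]\ge\frac{\theta}{2+22\theta}\ge\frac\theta3.$$
For such a trial, the validation average of $g$ is at most $23\theta$ with probability at least $3/4$. In that case, either a cut is reported, or the average validation loss is at most $\tau+23\theta$ and the trial accepts. ∎

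We can now combine the three lemmas.

*Proof of Theorem 1.* By Lemma 5 and a Chernoff bound, the probability that the algorithm runs $T$ trials with fewer than $2n$ productive ones is at most $\delta/2$.

On $\mathcal E^{\sf good}$, Lemma 4 allows at most $n$ cuts and rules out the other reasons to abort. So $2n$ productive trials must include $n$ acceptances. By Lemma 3, with probability at least $1-\delta$ the algorithm finishes and all its predictors have loss at most $\tau+\epsilon$.

Each trial uses $O(m/\theta^2)$ samples, with $m$ as in (5). We have $1/\beta=O(k\ln(2d)/\theta^2)$ and $B=O(k\ln(nd\kappa/\epsilon))$. Multiplying by $T$ gives (1). The running time follows from Lemma 2 and the bound $\ln\|Q\|\le B$. ∎

## 5 Halfspaces and Mixed Linear Regression

In this section, we derive Theorems 2 and 3 from Theorem 1.

*Proof of Theorem 2.* We use the loss $\ell(u,y)=\max\{\gamma-yu,0\}$. The classification error of $\operatorname{sign}f$ is at most $L_{\mathcal D}(f)/\gamma$.

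In case (a), the distributions are $(k,0,\kappa)$-realizable. We apply Theorem 1 with accuracy $\gamma\epsilon$.

In case (b), let $\sigma_i^2=\mathbb E_{\mathcal D_i}\langle w_{c_i},x\rangle^2$. We use two facts about a log-concave random vector $z$.

- For $R>1$, we have $\Pr[\|z\|>R(\mathbb E\|z\|^2)^{1/2}]\le e^{1-R}$ [LV07, Lemma 5.17].
- If $z$ is one-dimensional and $\mathbb Ez^2>0$, then $\Pr[|z|\le t(\mathbb Ez^2)^{1/2}]=O(t)$ [CW01, Theorem 8].

Let $R=C_1\log\frac{knd\log\kappa}{\epsilon\delta}$ and $\gamma=\epsilon/(C_1R)$ for a large constant $C_1$. Let $\mathcal D_i'$ be the law of $(x/R,y)$ conditioned on $\|x\|\le R$ and $|\langle w_{c_i},x\rangle|\le R\sigma_i$. The conditioning removes mass at most $2e^{1-R}$.

On $\mathcal D_i'$, the predictor with direction $w_{c_i}$ and scalar $1/\sigma_i\le\kappa$ is bounded by 1. If $\eta$ bounds the errors of the halfspaces, its loss is at most $O(\gamma^2R+\eta)$. For suitable $C_1$ and $C$, this is at most $\gamma\epsilon/4$.

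Apply Theorem 1 with $\tau=\gamma\epsilon/4$, accuracy $\gamma\epsilon/4$ and confidence parameter $\delta/2$. The resulting classifiers have error at most $\epsilon/2$ on the $\mathcal D_i'$. Extended arbitrarily to $\|x\|>R$, they have error at most $\epsilon$ on the $\mathcal D_i$.

Finally, we run this learner on the unconditioned examples $(x/R,y)$. For large $C_1$, the number of samples times $2e^{1-R}$ is at most $\delta/2$. So this run can be coupled to agree with the run on the $\mathcal D_i'$ except with probability $\delta/2$. ∎

*Proof of Theorem 3.* We reduce the residuals in stages. Assume $\epsilon\le1/2$, and define $\rho_0=2$ and $\rho_{t+1}=\sigma+\epsilon\rho_t/2$. Then $\rho_t\ge\sigma$ for all $t$, and $\rho_S\le(1+\epsilon)\sigma$ for some $S=O(\log(1/(\sigma\epsilon)))$.

After $t$ stages, we maintain predictors $f_i$ with values in $[-2,2]$ such that
$$\Pr_{\mathcal D_i}[|f_i(x)-y|>\rho_t]\le t\epsilon/S.$$
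This holds for $t=0$ with $f_i=0$.

For the next stage, condition $\mathcal D_i$ on $|f_i(x)-y|\le\rho_t$. This event is observable and has probability at least $1/2$. Transform each remaining example into
$$x'=\frac{(x,f_i(x))}3,\qquad y'=\frac{y-f_i(x)}{2\rho_t},$$
and use the loss $\max\{|u-y'|-\sigma/(2\rho_t),0\}$.

The predictor $(\langle w_{c_i},x\rangle-f_i(x))/(2\rho_t)$ is linear in $x'$. Its coefficient vector has direction $(w_{c_i},-1)$ and norm at most $3/\sigma$. On the conditioned distribution, it is bounded by $(\sigma+\rho_t)/(2\rho_t)\le1$ and has zero loss. The new distributions are therefore $(k,0,3/\sigma)$-realizable.

Apply Theorem 1 with accuracy $\epsilon^2/(4S)$ and confidence parameter $\delta/S$ to obtain predictors $g_i$. By Markov's inequality, the loss of $g_i$ exceeds $\epsilon/4$ with probability at most $\epsilon/S$. Outside this event,
$$|f_i(x)+2\rho_tg_i(x')-y|\le\sigma+\epsilon\rho_t/2=\rho_{t+1}.$$
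Clipping the updated predictor to $[-2,2]$ cannot increase its residual, because $|y|\le2$. This restores the invariant, and $S$ stages prove the theorem. ∎

## 6 Evidence of Intractability

In this section, we prove Theorems 4 and 5. Both reductions give each $\mathcal D_i$ a support of $m$ examples and stop the learner after $nm/100$ samples or at its time bound. If it is stopped, it returns arbitrary classifiers. For a learner with expected sample size $o(nm)$, this changes the success probability on separated instances by $o(1)$.

### 6.1 Reduction from Learning with Outliers

*Proof of Theorem 4.* Let $\eta=p^{-1+\alpha/2}$. Let $\mathcal Z$ be the law of $yx$ under the given distribution. Call $z$ *clean* if $\langle w,z\rangle\in[1/3,1]$. Set $n=d=kp$ and $m=\lceil d^{1-1/k-\alpha/2}\rceil$.

Define a distribution $\mathcal P$ as follows. Independently draw $z_1,\dots,z_{k-1}\sim\mathcal Z$, a uniform $g\in\{\pm p^{-1/2}\}^p$, and a uniform sign $y$. Output the instance
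$$k^{-1/2}(yz_1,\dots,yz_{k-1},g)$$
with label $y$. Let each $\mathcal D_i$ be uniform on $m$ independent draws from $\mathcal P$.

**The instance is separated.** Suppose that, for some $c<k$, the vector $z_c$ is clean in all $m$ examples of $\mathcal D_i$. Then $\mathcal D_i$ is fit by the vector $w_c$ that equals $\sqrt k\,w$ in block $c$ and zero elsewhere.

The expected total number of examples in the remaining distributions is at most
$$nm(\eta m)^{k-1}=O(d^{1-\alpha/2}).$$
So there are $o(p)$ such examples with probability $1-o(1)$. Their vectors $g$ are independent of which examples remain. With probability $1-o(1)$, the matrix having these vectors as rows has smallest singular value at least $1/2$ [Ver12, Theorem 5.39].

Hence some $u$ with $\|u\|\le2\sqrt p$ satisfies $\langle u,g\rangle=y$ on all remaining examples. Let $w_k$ equal $\sqrt k\,u$ in the last block and zero elsewhere. The instance is then separated.

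**From the learner to a weak classifier.** The learner uses $o(nm)$ samples. With probability $0.9-o(1)$, it misclassifies at most a $0.1$ fraction of the $nm$ examples.

At least $0.99nm$ examples were never shown to the learner. Given its output, these are independent draws from $\mathcal P$. By Hoeffding's inequality, with probability $0.9-o(1)$ some $\hat f_i$ has error at most $0.12$ on $\mathcal P$. Fresh samples identify a classifier $f$ with error at most $0.15$.

Omitting the factor $k^{-1/2}$, define
$$H_c=\mathbb E\,f(z_1,\dots,z_c,-z_{c+1},\dots,-z_{k-1},g).$$
The error bound says that $(H_{k-1}-H_0)/2\ge0.7$. Draw a uniform $c\in[k-1]$, a uniform sign $s$, and fresh vectors $z_j$ and $g$. Consider the classifier
$$x\mapsto s\,f(z_1,\dots,z_{c-1},sx,-z_{c+1},\dots,-z_{k-1},g).$$
Its expected correlation with the label under the given distribution is
$$\mathbb E_c\,\frac{H_c-H_{c-1}}2\ge\frac{0.7}{k-1}.$$
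With probability $\Omega(1/k)$ over these draws, its error is therefore at most $1/2-0.3/(k-1)$. Repeating the draw and validating yields error at most $1/2-1/(4k)$. ∎

### 6.2 Low-Degree Hardness for Two Predictors

*Proof of Theorem 5.* **The reduction.** Given the vectors $x_{ij}$, draw uniform signs $y_{ij}$. Let $\mathcal D_i$ be uniform on the $m$ examples
$$\Big(\frac{x_{ij}+0.1\,y_{ij}(e_1+e_{p+1})}{3\sqrt p},\ y_{ij}\Big).$$
In both cases, all instances lie in the unit ball with probability $1-o(1)$. The test answers "planted" if they do and the learner misclassifies at most a $0.1$ fraction of the examples.

In the planted case, with probability $1-o(1)$, both $|u_1|$ and $|u'_{p+1}|$ are at least $1/p$. When $s_i=1$, the projection $\langle u,x_{ij}\rangle$ has variance $p^{-4}$. So with probability $1-o(1)$, all such examples satisfy
$$y_{ij}\big\langle u,\ x_{ij}+0.1\,y_{ij}(e_1+e_{p+1})\big\rangle=0.1\,u_1(1\pm o(1)).$$
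The same holds for $u'$ when $s_i=-1$. Suitable multiples of $u$ and $u'$, of norm $O(p^{3/2})$, make the instance separated. The test answers "planted" with probability at least $0.9-o(1)$.

In the null case, the unseen examples are independent of the learner's output. Their Bayes error is $\Pr[\mathcal N(0,1)>0.1\sqrt2]>0.4$. The test answers "planted" with probability $o(1)$.

**The low-degree bound.** Let $\Lambda$ be the likelihood ratio, and let $\Lambda^{\le D}$ be its orthogonal projection onto polynomials of degree at most $D$ under the null. By Cauchy–Schwarz, it suffices to show that $\|\Lambda^{\le D}\|^2=1+o(1)$.

Consider the likelihood ratios of $\mathcal N(0,I+A)$ and $\mathcal N(0,I+\tilde A)$, where $\|A\|,\|\tilde A\|<1$. A Gaussian integral shows that their inner product is $\det(I-A\tilde A)^{-1/2}$. The Gaussian noise operator with parameter $t$ replaces $A$ by $t^2A$. Hence the inner product of their degree-$j$ Hermite components is the coefficient of $t^j$ in $\det(I-t^2A\tilde A)^{-1/2}$.

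Take two independent copies of the hidden variables. Let $\rho$ and $\rho'$ be the inner products between the two copies of $u$ and of $u'$, and put $\mu=(1-p^{-4})^2$. Then $\|\Lambda^{\le D}\|^2$ is the expectation of the terms of total degree at most $D$ in $\phi(\rho,\rho')^n$, where
$$\phi(\rho,\rho')=\mathbb E_{s=\pm1}\Big[\big((1-s\mu\rho^2)(1-s\mu\rho'^2)\big)^{-m/2}\Big].$$

Let $\zeta=\rho^2+\rho'^2$. The coefficient of $z^j$ in $(1-z)^{-m/2}$ is at most $m^j$, and averaging over $s$ removes the odd powers of $s$. So $\phi$ is coefficientwise at most $\sum_j(m\zeta)^{2j}$. It follows that $\phi^n$ is coefficientwise at most $\sum_jn^j(m\zeta)^{2j}$.

The variables $\rho$ and $\rho'$ are independent, and their even moments are at most those of $\mathcal N(0,1/p)$. Thus
$$\mathbb E\,\zeta^{2j}\le(2/p)^{2j}(2j)!\le(4j/p)^{2j}.$$
Only terms with $4j\le D$ contribute, so
$$\|\Lambda^{\le D}\|^2\le1+\sum_{j\ge1}\Big(\frac{nm^2D^2}{p^2}\Big)^j=1+o(1).\qquad∎$$
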